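# On the Tree-Width of Translations between Argumentation Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

Translations between the semantics of abstract argumentation are a means of comparing what these semantics can express. Dvořák and Woltran asked which translations can preserve structural parameters such as tree-width. We answer this for their seven semantics and for weakly faithful translations, which preserve extensions bijectively apart from a fixed finite collection of remainder sets. The semantics form a strict chain of five levels: grounded; stable, admissible and complete; preferred; stage; semi-stable. Translating within a level or upwards costs a constant factor in tree-width. Translating downwards, to any target but grounded semantics, raises tree-width $k$ to $2^{\Theta(k)}$ in the worst case. Translations are not required to be efficient, and the lower bounds use no complexity-theoretic assumption.

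## 1. Introduction

A standard way to compare two nonmonotonic formalisms is to ask whether one can be translated into the other, and at what cost. For the semantics of Dung's (1995) argumentation frameworks (AFs), this study was begun by Dvořák and Woltran (2011). They gave translations computable in logarithmic space and excluded others, often under complexity-theoretic assumptions. Among faithful translations, two cases remained undecided: from preferred to stage semantics, and from semi-stable to stage semantics. Dvořák and Spanring (2012) showed that further translations exist once efficiency is dropped.

In their conclusion, Dvořák and Woltran proposed another measure of cost. A framework may be easy to evaluate because its tree-width is small, and a translation should not destroy this. We therefore consider the following question: given semantics $\sigma$ and $\sigma'$, how much must a translation from $\sigma$ to $\sigma'$ increase the tree-width?

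The closest earlier work concerns algorithms. Reasoning in AFs of bounded tree-width is tractable (Dvořák, Pichler, & Woltran, 2012), and there are propositional and quantified encodings that increase the tree-width only linearly (Lampis, Mengel, & Mitsou, 2018; Fichte, Hecher, Mahmood, & Meier, 2021). The last two papers also prove lower bounds under the Exponential Time Hypothesis. Such bounds are conditional, they constrain only translations that can be computed quickly, and they do not separate stage from semi-stable semantics. Unconditional bounds on the width of CNF encodings are obtained from communication complexity (Briquel, Koiran, & Meer, 2011; Mengel & Wallon, 2020). We adapt that method for our simpler lower bounds.

Our main results concern the two translations into stage semantics, which turn out to behave in opposite ways. Preferred semantics has a faithful translation into stage semantics with a linear increase in tree-width. For semi-stable semantics an exponential increase is unavoidable, whatever the size or running time of the translation. These are results about tree-width, and we make no claim about translations in logarithmic space.

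The paper is organized as follows.

- Section 2 recalls the semantics and some facts on tree decompositions.
- Section 3 defines the properties of translations and states the classification.
- Section 4 proves the upper bounds, including the translation from preferred to stage semantics.
- Section 5 proves the lower bounds, including the separation of semi-stable from stage semantics.
- Section 6 summarizes the results and lists open questions.

## 2. Argumentation Frameworks

**Definition 1.** An *AF* is a pair $F=(A,R)$, where $A$ is a finite non-empty set of arguments and $R\subseteq A\times A$ is the attack relation. The *range* $S^+$ of $S\subseteq A$ consists of $S$ and the arguments attacked by $S$. The set $S$ *defends* $a$ if it attacks every attacker of $a$, and is *conflict-free* if it attacks none of its members. A conflict-free set $S$ is

- *stable* ($stb$) if $S^+=A$;
- *admissible* ($adm$) if it defends its members;
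- *complete* ($com$) if it consists of exactly the arguments it defends;
- *grounded* ($grd$) if it is the least complete set;
- *preferred* ($prf$) if it is a maximal admissible set;
- *stage* ($stg$) if its range is maximal among conflict-free sets;
- *semi-stable* ($sem$) if it is admissible and its range is maximal among admissible sets.

If $F$ has a stable extension, then $stb(F)=stg(F)=sem(F)$. We say that $S$ *misses* $a$ if $a\notin S^+$. Two distinct arguments are *adjacent* if one attacks the other.

**Definition 2.** A *tree decomposition* of $F$ is a tree $T$ with *bags* $A_t\subseteq A$, such that adjacent arguments share a bag and the nodes containing any given argument form a non-empty connected set. The *tree-width* $tw(F)$ is the least possible size of a largest bag, minus one.

We may take $T$ to be rooted and *binary*, meaning that each node has at most two children. We use three standard facts.

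**(T1)** Suppose the arguments in $Y\subseteq A$ have a decomposition with bags of size at most $h$, and the other arguments induce a forest. If each tree of this forest has all its neighbours in $Y$ within one bag, then $tw(F)\le h+1$.

**(T2)** If $tw(F)<h$, the adjacencies can be oriented so that all out-degrees are less than $h$.

**(T3)** Take a binary decomposition with bags of size at most $h$, and a set $V$ of $m\ge4h$ arguments. There is a node $t$ such that the components of $T-t$ can be grouped into two classes whose sets $W_1,W_2$ of arguments outside $A_t$ satisfy $m/4\le|W_1\cap V|\le m/2$ and $|W_2\cap V|\ge m/4$.

For (T3), choose $t$ so that each component holds at most $m/2$ elements of $V\setminus A_t$, and let $W_1$ come from the component holding the most.

**Definition 3.** For $Q\subseteq A$, let $\partial Q$ be the set of arguments outside $Q$ that are adjacent to $Q$. The *state* of $S$ at $Q$ records, for each $b\in\partial Q$, whether $b\in S$ and whether $S\cap Q$ attacks $b$. The *full state* also records whether $S$ attacks $b$, and whether $b$ has an attacker in $Q$ that $S$ does not attack.

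There are at most $4^{|\partial Q|}$ states and $16^{|\partial Q|}$ full states.

**Lemma 1.** *Let $S,S'$ be conflict-free with the same state at $Q$, and let $S''=(S\setminus Q)\cup(S'\cap Q)$ be their* hybrid.

1. *$S''$ is conflict-free. It attacks the same arguments as $S'$ inside $Q$, and the same as $S$ outside $Q$.*
2. *If the full states agree and $S,S'$ are both stable, both admissible or both complete, then so is $S''$.*

*Proof.* The hybrid coincides with $S'$ on $Q\cup\partial Q$ and with $S$ outside $Q$. Every attack has both ends in one of these two sets. Moreover, $S\cap Q$ and $S'\cap Q$ attack the same arguments outside $Q$. This gives (1), and with it the stable case of (2).

If the full states agree, then $S''$ and $S'$ attack the same members of $Q\cup\partial Q$, so they defend the same members of $Q$. By the last item of the full state, $S''$ and $S$ defend the same arguments outside $Q$. The other two cases follow. □

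## 3. Properties for Translations

A *translation* $Tr$ maps AFs to AFs. It may introduce reserved arguments, which never occur in its inputs. The next definition follows Dvořák and Woltran (2011).

**Definition 4.** $Tr$ is *weakly faithful* for $\sigma\Rightarrow\sigma'$ if there is a finite collection $\mathcal S$ of sets of reserved arguments, the *remainder sets*, such that for every $F=(A,R)$ the map $E\mapsto E\cap A$ is a bijection from $\sigma'(Tr(F))\setminus\mathcal S$ onto $\sigma(F)$. It is *faithful* if this holds with $\mathcal S=\emptyset$. It is *embedding* if $F$ is always an induced subframework of $Tr(F)$.

Dvořák and Woltran require $\mathcal S$ to be independent of $F$ and never use more than one remainder set, but they do not explicitly require finiteness. We do, and Section 6 explains where this matters. A faithful translation followed by a weakly faithful one is weakly faithful.

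**Definition 5.** $Tr$ has *overhead* $f$ if, for all $k\ge1$, $tw(F)\le k$ implies $tw(Tr(F))\le f(k)$.

We arrange the semantics in five levels:
$$grd\ <\ stb,\,adm,\,com\ <\ prf\ <\ stg\ <\ sem.$$
No other semantics has a weakly faithful translation into $grd$, since $grd$ yields only one extension. The remaining targets are covered by the following result, which combines Theorems 2–6.

**Theorem 1.** *Let $\sigma,\sigma'$ be among the seven semantics, with $\sigma'\ne grd$.*

1. *If the level of $\sigma$ is at most that of $\sigma'$, there is an embedding, weakly faithful translation for $\sigma\Rightarrow\sigma'$ with overhead $O(k)$.*
2. *Otherwise there is one with overhead $2^{O(k)}$, and every weakly faithful translation for $\sigma\Rightarrow\sigma'$ needs overhead $2^{\Omega(k)}$.*

## 4. Translations

### 4.1 Constraint Systems

Most of our frameworks are built from the following intermediate objects.

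**Definition 6.** A *system* $\Sigma$ consists of Boolean variables and a rooted tree with bags $X_t$ of variables, where each variable occupies a non-empty connected set of nodes. Each node $t$ carries one *constraint* and any number of *goals*, all Boolean functions of $X_t$. A *solution* is an assignment satisfying all constraints. It is *optimal* if no solution satisfies a proper superset of the goals it satisfies. The *width* of $\Sigma$ is the largest size of a bag.

The AF $B(\Sigma)$ has the following arguments and attacks.

- For each variable $x$ there are mutually attacking *literals* $x,\bar x$. Both attack a self-attacking argument $c_x$.
- For each constraint or goal $\varphi$ at a node $t$ there is a self-attacking argument $c_\varphi$.
- For each assignment $\beta$ of $X_t$ satisfying $\varphi$ there is a *term* $(\varphi,\beta)$. It attacks $c_\varphi$ and is attacked by the literals that are false under $\beta$.

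The *checks* are the arguments $c_x$ and the arguments $c_\varphi$ for constraints $\varphi$. By (T1), a system of width $b$ gives tree-width $O(b)$. For an assignment $\alpha$, let $[\alpha]$ consist of its true literals and the terms that agree with it.

**Lemma 2.** *The set $[\alpha]$ is admissible and misses exactly the $c_\varphi$ with $\varphi$ false under $\alpha$. A conflict-free set $S$ attacking all checks is contained in $[\alpha]$ for a solution $\alpha$, contains all literals of $[\alpha]$, and misses every member of $[\alpha]\setminus S$.*

*Proof.* Members of $[\alpha]$ are attacked only by false literals. The true literals attack these, all $c_x$, and all terms disagreeing with $\alpha$. This gives the first claim.

A set $S$ as in the second claim contains exactly one literal per variable, which defines $\alpha$. Its terms agree with $\alpha$, and it has a term for every constraint. The terms in $[\alpha]\setminus S$ have no attacker in $S$. □

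In particular, if $\Sigma$ has no goals, the stable extensions of $B(\Sigma)$ are the sets $[\alpha]$ for solutions $\alpha$. This remains true after adding attacks between positive literals that leave these sets conflict-free.

To *guard* a set $C$ of self-attacking arguments in an AF $H$, add arguments $g,g'$. Let $g$ attack $g'$, let $g'$ attack itself and all of $H$, and let all of $C$ attack $g$. This raises the tree-width by at most two. Every non-empty admissible set must contain $g$. These sets are therefore exactly the sets $S\cup\{g\}$ where $S\in adm(H)$ attacks all of $C$.

Let $B^g(\Sigma)$ be $B(\Sigma)$ with its checks guarded. Lemma 2 gives the following.

**Lemma 3.** *If $\Sigma$ has a solution, the semi-stable extensions of $B^g(\Sigma)$ are the sets $[\alpha]\cup\{g\}$ with $\alpha$ optimal.*

Under stage semantics a guard does not enforce the checks. Instead we supply, for each check, an extension that outdoes every set missing it. The device is in the spirit of reductions to minimal unsatisfiability (Papadimitriou & Wolfe, 1988).

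Let $\Gamma$ be the following tree on the checks. Constraint checks of adjacent nodes are joined, and $c_x$ is joined to the constraint check of the topmost node containing $x$. The AF $St(\Sigma)$ extends $B(\Sigma)$ by:

- two mutually attacking *tokens* for each edge $\{c,c'\}$ of $\Gamma$, one attacking $c$ and the other attacking $c'$;
- self-attacking arguments $c_0$ and $d$;
- arguments $y,z,z'$ that all attack one another.

In addition, $y$ attacks $c_0$ and all tokens. The argument $z$ attacks $c_0$, $d$, all literals, all terms, and $c_\varphi$ for every goal $\varphi$. The argument $z'$ attacks everything except itself and $c_0$. Let $C$ consist of the checks and $c_0$.

**Lemma 4.** *The stage extensions of $St(\Sigma)$ are the sets $[\alpha]\cup\{y\}$ with $\alpha$ optimal, and one further set $J_c$ for each $c\in C$. The set $J_c$ contains no literal and misses exactly $c$. If $\Sigma$ has width $b$, then $tw(St(\Sigma))=O(b)$.*

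*Proof.* Let $S$ be conflict-free. We distinguish three cases.

If $y,z\notin S$, then $S$ misses $c_0$. The set $J_{c_0}=\{z'\}$ misses only $c_0$, whereas any other such $S$ also misses $y$.

If $z\in S$, its other members are tokens, at most one per edge of $\Gamma$. A tree has fewer edges than vertices, so $S$ misses some check $c$. Exactly one choice of tokens attacks all other checks, namely the one directed away from $c$. Together with $z$ it forms $J_c$.

If $y\in S$, then $S$ misses $d$. If it also misses a check $c$, its range is smaller than that of $J_c$. Otherwise, by Lemma 2, it can be a stage extension only if it equals $[\alpha]\cup\{y\}$ with $\alpha$ optimal.

None of the listed sets has a smaller range than another. Indeed, only $J_c$ misses $c$, and no $J_c$ misses $d$. Hence all are stage extensions.

For the tree-width, put into the bag of $t$ the literals and checks of the variables in $X_t$, the constraint checks of $t$ and its parent, and $c_0,d,y,z,z'$. Then apply (T1). □

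We call the sets $J_c$ the *surplus extensions*. The next lemma will let us give them a meaning.

Let $I$ be a set of self-attacking arguments of an AF $H$, and let $\Sigma$ be a system without goals that has an *input variable* $u^\circ$ for each $u\in I$. To *attach* $\Sigma$ to $H$, take the disjoint union of $H$ and $B(\Sigma)$. For each $u\in I$, delete the attack on $u^\circ$ by its negation, and let all attackers of $u$ other than $u$ attack $u^\circ$.

**Lemma 5.** *Suppose that for each $S\in stg(H)$ there is exactly one solution $\alpha_S$ whose true input variables are the $u^\circ$ with $u\notin S^+$. After attaching $\Sigma$, the stage extensions are the sets $S\cup[\alpha_S]$. This remains true after adding attacks between positive non-input literals that leave all $[\alpha_S]$ conflict-free.*

*Proof.* No attack leads into $H$ from the attached part. Each $S\cup[\alpha_S]$ is conflict-free and has the whole attached part in its range. So the stage extensions are the conflict-free sets that restrict to some $S\in stg(H)$ and have the whole attached part in their range.

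By Lemma 2, such a set is $S\cup[\alpha]$ for a solution $\alpha$. If it contains $u^\circ$, then $S$ does not attack $u$. If it does not, then $S$ must attack $u^\circ$, and hence $u$. Thus $\alpha=\alpha_S$. □

Finally, we describe an AF $F$ of tree-width at most $k$ by a system, along the lines of Lampis et al. (2018) and Fichte et al. (2021). Take a binary decomposition $(T,(A_t))$ with bags of size at most $k+1$. For each $a\in A_t$, put variables $x_a,o_a,o_{a,t}$ into $X_t$, and put $o_{a,t}$ also into the parent's bag. The constraint at $t$ says:

- $o_{a,t}$ holds iff $x_e$ holds for an attacker $e\in A_t$ of $a$, or $o_{a,u}$ holds for a child $u$ containing $a$;
- $o_a\leftrightarrow o_{a,t}$, if $t$ is the topmost node containing $a$;
- $x_a\to(\neg x_e\wedge o_e)$ for each attack $(e,a)$ within $A_t$.

This system $\Sigma_F$ has width at most $5(k+1)$. The variable $o_a$ says that $a$ is attacked, and the solutions correspond bijectively, through the $x_a$, to the admissible sets. With goals $x_a$, the optimal solutions are the preferred extensions. With goals $x_a\vee o_a$, they are the semi-stable extensions. If we also omit $o_e$ from the last condition, they are the stage extensions.

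### 4.2 Basic Translations

We use four embedding translations of Dvořák and Woltran (2011, Theorems 1, 3, 5 and 7):

- $Tr_1$ is faithful for $adm\Rightarrow com$ and $prf\Rightarrow sem$;
- $Tr_3$ is weakly faithful for $stb\Rightarrow stg$ and $stb\Rightarrow sem$, with one remainder set;
- $Tr_5$ is faithful for $stg\Rightarrow sem$;
- $Tr_7$ is faithful for $com\Rightarrow stb$.

Each uses at most five copies of every argument, and copies of distinct arguments are adjacent only if the originals are. Beyond this, $Tr_3$ adds a single argument, and $Tr_7$ adds one argument per attack, adjacent only to copies of its two ends. So all four have overhead $O(k)$.

Their translation from stable to admissible semantics creates a large complete bipartite graph. A guard avoids this.

**Translation 1.** For each $a\in A$, add a self-attacking argument $a'$, attacked by $a$ and by all attackers of $a$. Then guard $\{a'\mid a\in A\}$.

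**Theorem 2.** *Theorem 1(1) holds for all pairs other than $prf\Rightarrow stg$.*

*Proof.* The non-empty admissible sets produced by Translation 1 are the sets $E\cup\{g\}$ with $E\in stb(F)$, and all of them are stable. The translation is thus weakly faithful from $stb$ to $adm$, $com$ and $prf$, with remainder set $\emptyset$ and overhead $O(k)$. Together with $Tr_3$, this covers the source $stb$.

The sources $com$, $adm$ and $grd$ are first translated faithfully to $stb$. For $com$ use $Tr_7$, and for $adm$ use $Tr_1$ followed by $Tr_7$. For $grd$, add one argument attacking everything outside the grounded extension. The remaining pairs are covered by $Tr_1$, $Tr_5$ and the identity. □

For the downward direction we apply the usual subset construction (cf. Capelli & Mengel, 2019).

**Translation 2.** For $\sigma\in\{prf,stg,sem\}$, take the system of Section 4.1 whose optimal solutions describe $\sigma(F)$. For each node $t$ and assignment $\beta$ of $X_t$, add variables $p_{t,\beta},q_{t,\beta}$ to the bags of $t$ and its parent. Their values for a solution $\alpha$ are defined as follows.

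- $p_{t,\beta}$ holds iff $\beta$ extends to an assignment that satisfies, in the subtree at $t$, all constraints and all goals satisfied by $\alpha$.
- $q_{t,\beta}$ holds iff some such assignment satisfies a further goal of that subtree.

These values are functions of $\alpha|X_t$ and the new variables of the children. Add these definitions to the constraint at $t$, require all $q_{t,\beta}$ at the root to be false, and drop the goals. Apply $B$, rename each $x_a$ to $a$, and add $R$.

**Theorem 3.** *For $\sigma\in\{prf,stg,sem\}$ and $\sigma'\ne grd$, there is an embedding, weakly faithful translation for $\sigma\Rightarrow\sigma'$ with overhead $2^{O(k)}$.*

*Proof.* The solutions of the new system correspond bijectively to the optimal solutions of the old one, and its width is $2^{O(k)}$. So Translation 2 is embedding and faithful for $\sigma\Rightarrow stb$. Now apply Theorem 2. □

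### 4.3 From Preferred to Stage Semantics

Lemma 4 nearly translates preferred to stage semantics, but it leaves surplus extensions. We shall remove equally many preferred extensions from the system and let the surplus extensions stand for them. The removed extensions must be simple enough that both their removal and their reconstruction take width $O(k)$.

Fix $F$ and $\Sigma_F$ on the tree $T$, and put $b=5(k+1)$. We identify admissible sets with solutions. For a set $N$ of nodes, $E|N$ is the restriction of $E$ to the variables in the bags of $N$. The *interface* of $N$ consists of the variables occurring both in $N$ and outside it. An argument or variable is *inner* if it occurs only in $N$. Two solutions that agree on the interface can be combined, by taking one on $N$ and the other elsewhere.

Give the arguments distinct powers of two as weights. Call $E$ *heaviest on $N$* if no solution differing from it only in inner variables has greater weight. It is then heaviest on every subset of $N$.

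**Lemma 6.** *Let $E,E'$ agree on the interface of $N$. Then $E|N=E'|N$ in each of these cases:*

1. *both are heaviest on $N$;*
2. *both are preferred, and the inner arguments of $E\cup E'$ form a conflict-free set.*

*Proof.* Let $E''$ be $E'$ on $N$ and $E$ elsewhere. In case (1), $E''$ is not heavier than $E$. By symmetry, the inner arguments of $E$ and of $E'$ have the same total weight, so they coincide.

In case (2), $E\cup E''$ is a conflict-free union of admissible sets, and hence admissible. So $E''\subseteq E$, and by symmetry the inner arguments again coincide.

In both cases $E''=E$ as sets, and therefore as solutions. □

**Clusters.** Call a connected set $K$ of nodes *rich* if the preferred extensions have at least $2^{7b}$ distinct restrictions to $K$. We partition $T$ into *clusters*, working upwards. At a node $t$, join $t$ with the unfinished sets of its children. Finish the resulting set as a cluster if it is rich, if two clusters hang directly below it, or if $t$ is the root.

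An unfinished set is not rich and has at most one cluster directly below it. Hence the clusters form a binary tree $T^*$, and the preferred extensions have at most $2^b(2^{7b})^2=2^{15b}$ restrictions to each cluster. A cluster that is not rich is the root or has two children.

If there is only one cluster, then $|prf(F)|\le2^{15b}$. In that case, take the system on $T$ whose bags consist of $A_t$ and $15b$ common variables. Require the common variables to name a preferred extension and the variables $a$ to describe it. Applying $B$ and adding $R$ gives the required AF, since its stable and stage extensions coincide.

From now on there are at least two clusters, so all leaves of $T^*$ are rich. Assign to every cluster a rich *host*, as follows. Rich clusters host themselves. Partition $T^*$ into downward paths, each continuing along first children to a leaf. A root that is not rich is hosted by the leaf on its own path. Any other cluster that is not rich is hosted by the leaf on the path of its second child.

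Each cluster hosts at most two clusters. The paths from clusters to their hosts, which we call *routes*, are edge-disjoint. So each cluster lies on $O(1)$ routes.

The *branches* at a cluster $K$ are the components of $T-K$. A preferred extension is *spare* for $K$ if it is heaviest on every branch at $K$, but not on $K$. It is then heaviest on all other clusters, so it is spare for $K$ only.

**Lemma 7.** *Every rich cluster $K$ has at least $2^{3b}$ spare extensions.*

*Proof.* The interface of $K$ has at most $3b$ variables. So there are $2^{4b}$ preferred extensions that agree on it and have distinct restrictions to $K$. By Lemma 6(2), their sets $Y_j$ of inner arguments are pairwise in conflict.

The heaviest admissible superset of $Y_j$ is preferred and is heaviest on every branch at $K$. These supersets have distinct restrictions to $K$. By Lemma 6(1), at most $2^{3b}$ of them are heaviest on $K$. The others are spare. □

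**Removing spare extensions.** Put $\ell=30b$. We shall define a system $\Sigma_1$ on $T^*$ with $\ell$ variables per cluster. The set $C$ of Lemma 4 is therefore known in advance. It has $\ell+1$ checks per cluster, together with $c_0$, which we count with the root.

For $c\in C$, let $K(c)$ be the host of its cluster. Since $2(\ell+2)\le2^{3b}$, we can choose distinct extensions $Z_c$, with $Z_c$ spare for $K(c)$. Let
$$\mathcal P=prf(F)\setminus\{Z_c\mid c\in C\}.$$

It is not enough to exclude the sets $Z_c$, since their subsets could then become optimal. We exclude these subsets too.

Let $N$ be one side of an edge of $T^*$, and let $H_N$ be the set of restrictions to $N$ of solutions heaviest on $N$. By Lemma 6(1), $|H_N|\le2^b$. Write $E\le_N\eta$ if every $x_a$ occurring in $N$ that is true in $E$ is true in $\eta$. The *profile* of $E$ on $N$ is
$$\pi_N(E)=\{\eta\in H_N\mid E\le_N\eta\}.$$
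For preferred $E$, Lemma 6(2) shows that the interface values and any one member of the profile determine $E|N$. So the preferred extensions have at most $2^{2b}+1$ profiles on $N$.

The *tile* of $E$ at $K$ consists of $E|K$ and the profiles of $E$ on both sides of every edge of $T^*$ at $K$. The preferred extensions have at most $2^{15b}(2^{2b}+1)^6\le2^\ell$ tiles at $K$.

In $\Sigma_1$, the bag of $K$ holds its own variables and those of its parent. Its own variables must encode the tile of a member of $\mathcal P$, with one code per tile. This tile must agree with the parent's tile on the interface and on both profiles of their common edge. For each argument $a$ there is a goal $\varphi_a$, placed at a cluster containing $a$, which says that the tile makes $x_a$ true.

**Lemma 8.** *The optimal solutions of $\Sigma_1$ correspond bijectively to $\mathcal P$. The solution for $E$ satisfies $\varphi_a$ iff $a\in E$.*

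*Proof.* Take a solution, and let its tile at $K$ be that of $E_K\in\mathcal P$. The restrictions $E_K|K$ combine into an admissible set $E$.

We show by induction on $|N|$ that the recorded profile on each side $N$ is $\pi_N(E)$. The side $N$ consists of the cluster $K$ at its edge and at most two branches $N_i$ at $K$. For $\eta\in H_N$ we have $\eta|N_i\in H_{N_i}$, and
$$\eta\in\pi_N(E)\iff E\le_K\eta\ \text{ and }\ \eta|N_i\in\pi_{N_i}(E)\text{ for all }i.$$
The same equivalence holds for $E_K$, and by induction the right-hand sides agree. Thus the solution consists of the tiles of $E$, and is determined by $E$.

Suppose $E\subseteq Z_c$, and let $K=K(c)$. Then $E\le_K Z_c$, and $Z_c|N\in\pi_N(E)$ for every branch $N$ at $K$. Since $E_K$ has the same tile, $E_K\subseteq Z_c$. This is impossible for distinct preferred extensions.

Hence every preferred superset of $E$ lies in $\mathcal P$. Conversely, the tiles of each member of $\mathcal P$ form a solution. The claim follows. □

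**Reconstructing spare extensions.** The *card* of $c\in C$ at a cluster $K$ consists of $Z_c|K$ and one further entry. This entry is the name $c$ if $K=K(c)$, and otherwise a pointer along the edge from $K$ towards $K(c)$. There is also a blank card. Each cluster has at most $2^\ell$ cards.

The system $\Sigma_2$ has $\ell$ variables per cluster, which must encode a card, with one code per card. It also has a variable $a$ for each argument of $F$, and the input variables $c^\circ$ ($c\in C$) and $c_{\varphi_a}^\circ$ ($a\in A$). It imposes these conditions.

1. Adjacent cards are both blank or both non-blank. If they are non-blank, they agree on the interface, and exactly one points along their common edge.
2. $c^\circ$ holds iff the card at $K(c)$ names $c$.
3. For each $a$, fix a cluster containing it. If the card there is blank, then $a\leftrightarrow\neg c^\circ_{\varphi_a}$. Otherwise $a$ takes the card's value of $x_a$.

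We place $\Sigma_2$ on $T$. The bag of $t\in K$ holds the card variables of $K$ and its parent, the variables $a,c^\circ_{\varphi_a}$ for $a\in A_t$, and each $c^\circ$ whose cluster has a route through $K$. The width is $O(b)$, and each instance of a condition fits into one bag.

**Lemma 9.** *Condition (1) holds iff all cards are blank or all are the cards of a single $c\in C$.*

*Proof.* Both kinds of choice satisfy (1). Conversely, suppose (1) holds and no card is blank. Every edge of $T^*$ is used by exactly one pointer. So exactly one card carries a name $c$, and all pointers lead towards $K(c)$.

We use induction on the distance from $K(c)$. Let the card at $K\ne K(c)$ be that of $c'$, and let $N$ be the side containing $K$ of the edge along which it points. Neither $K(c)$ nor $K(c')$ lies in $N$, so $Z_c$ and $Z_{c'}$ are heaviest on $N$. By induction they agree on its interface. By Lemma 6(1), $c$ and $c'$ have the same card at $K$. □

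**Translation 3.** Attach $\Sigma_2$ to $St(\Sigma_1)$, and add the attacks $R$ between the literals $a\in A$. If there is only one cluster, use the AF given above for that case.

**Theorem 4.** *Translation 3 is embedding and faithful for $prf\Rightarrow stg$, with overhead $O(k)$.*

*Proof.* By Lemmas 4 and 8, $St(\Sigma_1)$ has one stage extension for each $E\in\mathcal P$, together with the sets $J_c$. An extension of the first kind makes all $c^\circ$ with $c\in C$ false. By Lemma 9, this forces blank cards and the output $E$. The extension $J_c$ makes exactly $c^\circ$ true, which forces the cards of $c$ and the output $Z_c$. In either case $\Sigma_2$ has exactly one solution. Lemma 5 now shows that each preferred extension is represented exactly once. The attacks within $A$ are exactly those of $R$.

For the tree-width, put the following into the bag of $t\in K$:

- the literals for the bag of $\Sigma_2$ at $t$;
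- the literals and checks $c$ of $\Sigma_1$ belonging to $K$ and its neighbouring clusters, together with their $c^\circ$;
- the arguments $c_{\varphi_a}$ for $a\in A_t$;
- the arguments $c_0,c_0^\circ,d,y,z,z'$.

These bags have size $O(b)$ and form a decomposition of the arguments they contain. The remaining arguments form token pairs, single terms of $\Sigma_1$, and stars centred at checks of $\Sigma_2$. Each such component has its neighbours in one bag, so (T1) applies. □

## 5. Negative Results

### 5.1 Targets Below Stage Semantics

The first lower bound uses a fooling set obtained from a matching across a cut, as is common in knowledge compilation (see Amarilli, Capelli, Monet, & Senellart, 2020; Mengel & Wallon, 2020). The source frameworks save width by addressing variables in binary, as in Lampis and Mitsou (2017).

**Theorem 5.** *Let $\sigma'\in\{stb,adm,com,prf\}$, and let $\sigma$ have a higher level. For each $n\ge2$ there is an AF of tree-width $O(\log n)$ whose image under any weakly faithful translation for $\sigma\Rightarrow\sigma'$ has tree-width at least $n/32-1$.*

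*Proof.* Let $V$ be the vertex set of the $n\times n$ grid. Consider a system $\Sigma$ with variables $v\in V$, a variable $f$, and a register of $O(\log n)$ bits. If $f$ is true, the register must be zero. If $f$ is false, it must name a grid edge, and both ends of that edge must be true. The goals are $\neg f$, and $v$ and $\neg v$ for all $v$. On a path with one node per vertex, this system has width $O(\log n)$.

Its optimal solutions with $f$ true describe exactly the independent sets of the grid. For $\sigma=stg$ take $F=St(\Sigma)$, and for $\sigma=sem$ take $F=B^g(\Sigma)$. Call a set *flagged* if it contains $f$.

For $\sigma=prf$, force $f$ to be false and drop the goals. Let $F$ be $B^g$ of this system, without the attacks of $g'$ on the literals $v,\bar v$. The admissible sets without $g$ are the conflict-free sets of these literals. Such a set is preferred iff it assigns all of $V$ and does not extend to a solution. Here we call a set *flagged* if it does not contain $g$.

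In all three cases, the flagged extensions of $F$ meet $V$ in exactly the independent sets.

Let $G$ be the image of $F$, and $h=tw(G)+1$. We may assume $n^2\ge4h$. By (T3) there is a set $Q$ with $|\partial Q|\le h$ and $n^2/4\le|Q\cap V|\le n^2/2$.

At least $n/4$ parallel grid lines meet both $Q$ and its complement. Indeed, if one row lies inside $Q$ and another avoids it, every column has this property. Otherwise the size bounds give $n/4$ such rows. Keep at least $n/8$ of these lines of the same parity, and choose in each an edge with exactly one end in $Q$. Selecting one end of each chosen edge gives at least $2^{n/8}$ independent sets. Lift each of them to a flagged $\sigma'$-extension of $G$.

Suppose two of the lifts have the same full state at $Q$. One of their two hybrids contains both ends of a chosen edge, and it is flagged. For $\sigma'\ne prf$, it is a $\sigma'$-extension by Lemma 1. For $\sigma'=prf$, it is admissible and contains $f$, so it lies in a flagged preferred extension. In either case the resulting extension contains source arguments and is not a remainder set. It projects to a flagged extension of $F$ containing both ends of a grid edge, a contradiction. Hence $16^h\ge2^{n/8}$. □

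### 5.2 From Semi-Stable to Stage Semantics

The preceding argument does not apply to stage semantics, where an unwanted hybrid may be outdone by another extension. We show that such extensions need further extensions to outdo their own hybrids. The demand doubles along a sequence of scales until it exceeds what a small separator allows.

Throughout, $h$ is sufficiently large, and
$$L=4h,\qquad \lambda=h^4,\qquad m_0=24\lambda,\qquad m_i=\lambda\,2^{5h^2i}\ \ (1\le i\le L),\qquad M=2^{5h^2(L+1)}.$$
Let $V$ be the disjoint union of sets $V_0,\dots,V_L$, with $|V_i|=m_i$. Split each $V_i$ into $\lambda$ *slots* of equal size. A *word* is a subset of $V$ with exactly one element in each slot.

**Lemma 10.** *There are words $P_1,\dots,P_M$ with the following property. Take any family of disjoint non-empty* blocks *within one $V_i$, each of size at most $\gamma$, that together cover at least $m_i/4$ elements. Then there is a set of at most $m_i$* exceptional *indices such that, for every set $J$ of at most $m_i/(24\gamma)$ other indices, $\bigcup_{j\in J}P_j$ meets at least $3|J|$ blocks.*

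*Proof.* Choose the words independently and uniformly. Fix $i$ and a family of blocks, and let $\gamma$ be its largest block size. Call a non-empty set $J$ *bad* if $|J|\le m_i/(24\gamma)$ and its words meet fewer than $3|J|$ blocks.

There are at most $M^{3|J|}$ choices for the blocks that are met. Together with the uncovered elements, they make up at most $7/8$ of $V_i$. By the inequality of arithmetic and geometric means, a random word has all its elements of $V_i$ in such a set with probability at most $(7/8)^\lambda$. This is at most $M^{-7}$, because $\log M=O(h^3)$. So $J$ is bad with probability at most $M^{-4|J|}$.

Disjoint sets are bad independently, and there are at most $(2M)^n$ families of disjoint non-empty index sets of total size $n$. The probability that some disjoint bad sets have total size above $m_i$ is therefore at most
$$\sum_{n>m_i}(2M^{-3})^n\le M^{-2m_i}.$$
There are at most $(m_i+1)^{m_i}\le M^{m_i}$ families of blocks in $V_i$. So, with positive probability, this event occurs for no $i$ and no family. For such words, declare the union of a maximal family of disjoint bad sets exceptional. □

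Fix these words. Semi-stable semantics can represent them with very small tree-width.

**Lemma 11.** *There is an AF $F_h$ of tree-width $O(\log h)$ whose semi-stable extensions are distinct sets $E_1,\dots,E_M$ with $E_j\cap V=P_j$, and $O(h^8)$ sets disjoint from $V$.*

*Proof.* Number the elements of each slot with $\log_2M$ bits. We use a system with variables $v\in V$, variables $w_1,\dots,w_M$, and a *mode* register. The mode is either $0$ or a triple $(\iota,s,\epsilon)$ consisting of a slot, a bit position and a bit value. There are $O(h^8)$ modes.

In mode $0$, exactly one $w_j$ and exactly one variable of each slot must be true. In the other modes, all these variables must be false. We check this along a path, using variables for the prefix disjunctions of each group. The width is $O(\log h)$. The goals are:

- that the mode is not $0$;
- for each $j$, that $w_j$ is true, or the mode is a triple $(\iota,s,\epsilon)$ and the element of $P_j$ in slot $\iota$ has $s$-th bit $\epsilon$;
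- for each $v$, that $v$ is true, or the mode is a triple $(\iota,s,\epsilon)$ and $v$ is not an element of slot $\iota$ with $s$-th bit $\epsilon$.

Each non-zero mode has one solution. The solutions in mode $0$ are the pairs $(j,P)$ with $P$ a word, and their sets of goals are pairwise incomparable. The mode $(\iota,s,\epsilon)$ satisfies a proper superset of the goals of $(j,P)$ iff, in slot $\iota$, the $s$-th bit is $\epsilon$ for $P_j$ but not for $P$. So $(j,P)$ is optimal iff $P=P_j$. Apply Lemma 3. □

For the next three lemmas and the theorem, suppose towards a contradiction that the following holds.

> $(\ast)$ $G$ is an AF with $tw(G)<h$. Its stage extensions are distinct sets $E_1,\dots,E_M$ with $E_j\cap V=P_j$, and at most $2^{h-1}$ sets disjoint from $V$.

From here on, "extension" means a stage extension of $G$. Elements of $V$ absent from $G$ can be added as isolated self-attacking arguments. Fix a binary decomposition $T$ with bags of size at most $h$. Apply (T3) to $V_0$, obtaining a node $t_0$ with bag $Z$ and sides $W_1,W_2$.

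Number the arguments of $G$ as $a_1,\dots,a_n$, and give a set $S$ the weight
$$\sum_{a_i\in S^+}2^{n+i}+\sum_{a_i\in S}2^i.$$
If $U$ lies in the range of some conflict-free set, let $D(U)$ be the heaviest such set. It is an extension.

**Lemma 12.** *Let $e\in\{1,2\}$.*

1. *For any set $Q$, the set $D(U)\cap Q$ is determined by $U\cap Q$ and the state of $D(U)$ at $Q$.*
2. *For any $Y\subseteq W_e$, there are at most $2^{3h}$ extensions of the form $D(U)$ with $U\cap W_e=Y$.*
3. *At most $2^{4h}$ extensions have the same range.*

*Proof.* For (1), let $U\cap Q=U'\cap Q$, and let $D(U),D(U')$ have the same state. The hybrid taking $D(U')$ inside $Q$ and $D(U)$ outside has $U$ in its range. So $Q$ contributes no more to the weight of $D(U')$ than to that of $D(U)$. By symmetry the contributions are equal, and the two sets agree on $Q$.

Next, at most $2^h$ extensions have the same intersection with $W_e$. To see this, apply Lemma 10 with the singletons of $V_0\cap W_e$ as blocks. Any $\lambda$ non-exceptional words meet at least $3\lambda$ blocks, whereas words that agree on $W_e$ meet at most $\lambda$. The number in question is thus at most $m_0+\lambda+2^{h-1}\le2^h$. Since there are at most $4^h$ states at $W_e$, (2) follows from (1).

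For (3), fix an extension $E$, and let $E'$ have the same range and the same state at $W_1$. The hybrid $(E\setminus W_1)\cup(E'\cap W_1)$ also has this range. It is therefore an extension, and it agrees with $E$ on $W_2$. This leaves at most $2^h$ choices for $E'\cap W_1$, and at most $2^h$ extensions $E'$ for each choice. Multiply by the $4^h$ states. □

The next lemma is the step that fails for semi-stable semantics. It relies on the fact that any argument causing no conflict may be added to a conflict-free set.

We use the following theorem of Bollobás (1965). If $|A_j|\le a$ and $|B_j|\le b$ for $1\le j\le q$, and $A_l\cap B_j=\emptyset$ holds exactly when $l=j$, then $q\le\binom{a+b}{a}$.

**Lemma 13.** *Let $S_1,\dots,S_q$ be extensions and $u_1,\dots,u_q$ arguments such that $u_l\in S_j^+$ iff $l=j$. Then $q\le2^{4h^2}$.*

*Proof.* We first give each extension $E$ a small *kernel* $K\subseteq E$. Consider the extensions $D=D(U)$ with $D^+\ne E^+$ for which $U$ agrees with $E^+$ on $W_1$ or on $W_2$. For each such $D$, choose an element of $E^+\setminus D^+$ and a member of $E$ that equals or attacks it. Let $K$ consist of these members and $E\cap Z$. By Lemma 12(2), $|K|\le2^{3h+1}+h$.

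We claim that if $x\notin Z$ and $K\cup\{x\}$ is conflict-free, then $\{x\}^+\subseteq E^+$. Say $x\in W_2$. The set $S=(E\cap W_1)\cup K\cup\{x\}$ is conflict-free, and $S^+$ agrees with $E^+$ on $W_1$. The range of $D(S^+)$ contains every chosen element, so it must equal $E^+$. This proves the claim.

Let $K_j$ be the kernel of $S_j$, and choose $x_l\in S_l$ that equals or attacks $u_l$. The $x_l$ are distinct. Discard the at most $h$ indices with $x_l\in Z$. For the remaining indices, $x_l$ is adjacent to a member of $K_j$ iff $l\ne j$. This follows from the claim and the conflict-freeness of $S_l$.

Orient the adjacencies by (T2), write $out$ for out-neighbours, and put
$$A_l=(out(x_l)\times\{0\})\cup\{(x_l,1)\},\qquad B_j=(K_j\times\{0\})\cup(out(K_j)\times\{1\}).$$
Then $A_l\cap B_j=\emptyset$ iff $l=j$. Also $|A_l|\le h$ and $|B_j|\le h(2^{3h+1}+h)$. Hence
$$q\le h+\bigl(h+h(2^{3h+1}+h)\bigr)^h\le2^{4h^2}.\qquad\square$$

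**Regions.** Put $\gamma=2^{9h}$. We define sets $N_0=\{t_0\}\subseteq N_1\subseteq\dots\subseteq N_L$ of marked nodes. To obtain $N_i$, assign each element of $V_i$ to the topmost node containing it. Repeatedly mark a deepest node whose remaining subtree holds more than $\gamma$ of these elements, and set that subtree aside. Then add $N_{i-1}$ and close under lowest common ancestors.

The closure at most doubles the size, so $|N_i|\le2(|N_{i-1}|+m_i/\gamma)\le4m_i/\gamma$. It also ensures that each component of $T-N_i$ is adjacent to at most two marked nodes.

An *$i$-region* is the set of arguments occurring only in one given component of $T-N_i$. There are at most $9m_i/\gamma$ such regions, and they are disjoint. Each $i$-region $Q$ satisfies $|\partial Q|\le2h$ and $|Q\cap V_i|\le\gamma$. It lies within $W_1$ or $W_2$ and, if $i\ge2$, within an $(i-1)$-region.

Call $Q$ *active* for an extension $E$ if some conflict-free set with the same state at $Q$ has an element $u\in Q\setminus E^+$ in its range. In that case, fix such a $u$ and put
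$$D_Q=D\bigl((E^+\setminus Q)\cup\{u\}\bigr).$$
This is defined by Lemma 1.

**Lemma 14.**

1. *If $Q$ is active for $E$, then $\emptyset\ne E^+\setminus D_Q^+\subseteq Q$.*
2. *Each extension has at most $2^{3h+1}$ active $1$-regions.*
3. *As $E$ varies over the extensions for which $Q$ is inactive, $E^+\cap Q$ takes at most $2^{4h}$ values.*

*Proof.* The range of $D_Q$ contains $u\notin E^+$, so it cannot contain the maximal range $E^+$. This gives (1).

By (1), disjoint active regions yield distinct extensions $D_Q$. Each is $D(U)$ for a set $U$ agreeing with $E^+$ on $W_1$ or on $W_2$. So Lemma 12(2) gives (2).

If $Q$ is inactive, then $E^+\cap Q$ is the union of the sets $S^+\cap Q$ over all conflict-free $S$ with the state of $E$. It is therefore determined by that state, which gives (3). □

**Theorem 6.** *Every weakly faithful translation for $sem\Rightarrow stg$ maps $F_h$, for all sufficiently large $h$, to an AF of tree-width at least $h$. It therefore needs overhead $2^{\Omega(k)}$.*

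*Proof.* The collection of remainder sets is finite. So for large $h$, an image of tree-width less than $h$ satisfies $(\ast)$. We derive a contradiction in three steps.

*Step 1: excluding a few extensions at each scale.* We define sets $\mathcal X_i$ of extensions with $|\mathcal X_i|\le2m_i$, starting from $\mathcal X_0=\emptyset$. Let $i\ge1$.

Call an $i$-region $Q$ *spoiled* if $\emptyset\ne S^+\setminus D^+\subseteq Q$ for some extension $S$ and some $D\in\mathcal X_{i-1}$. Suppose one $D$ spoils $q$ regions, with witnesses $S_1,\dots,S_q$. Elements $u_j\in S_j^+\setminus D^+$ then satisfy the hypothesis of Lemma 13, because the regions are disjoint. Hence at most $2^{4h^2}|\mathcal X_{i-1}|$ regions are spoiled.

For an $i$-region $Q$, call $v\in V_i\cap Q$ *cheap* if $v\in D(U)$ for some $U$ with $U\cap Q=S^+\cap Q$, where $S$ is an extension for which $Q$ is inactive. By Lemmas 14(3) and 12(1), at most $2^{8h}$ sets $D(U)\cap Q$ arise in this way. Every extension has at most $\lambda$ elements in $V_i$. So $Q$ has at most $\lambda2^{8h}$ cheap elements.

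The *blocks of scale $i$* are the non-empty sets of non-cheap elements of $V_i\cap Q$, one for each unspoiled $i$-region $Q$. An element of $V_i$ outside the blocks lies in a marked bag, is cheap, or lies in a spoiled region. The number of such elements is at most
$$\frac{4hm_i}{\gamma}+\frac{9\lambda2^{8h}m_i}{\gamma}+\gamma\,2^{4h^2}|\mathcal X_{i-1}|\ \le\ \frac{3m_i}{4}.$$
Here we use $\mathcal X_0=\emptyset$ and, for $i\ge2$, $m_{i-1}=2^{-5h^2}m_i$.

Thus Lemma 10 applies. Let $\mathcal X_i$ consist of the $E_j$ with exceptional index and all extensions disjoint from $V$. Then $|\mathcal X_i|\le2m_i$. Since $2^L\le m_i/(24\gamma)$, we obtain:

> $(\dagger)$ Any $r\le2^L$ distinct extensions outside $\mathcal X_i$ together meet at least $3r$ blocks of scale $i$.

*Step 2: choosing an extension.* By Lemma 12(3), the extensions have at least $M/2^{4h}>2m_L$ distinct ranges. So there is an extension $E\notin\mathcal X_L$ with $E=D(E^+)$. Let $n_i$ be the number of unspoiled $i$-regions that are active for $E$.

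By $(\dagger)$, $E$ contains a non-cheap element of an unspoiled $L$-region. If this region were inactive for $E$, the choice $U=E^+$ would make that element cheap. Hence $n_L\ge1$.

*Step 3: doubling.* We show $n_i\ge2^{L-i}$ by downward induction. Let $i\ge2$, and choose $r=2^{L-i}$ unspoiled $i$-regions $Q$ that are active for $E$. By Lemma 14(1), their extensions $D_Q$ are distinct. None lies in $\mathcal X_{i-1}$, since it would then spoil its region.

By $(\dagger)$, these extensions contain non-cheap elements of at least $3r$ unspoiled $(i-1)$-regions. At most $r$ of those regions contain a chosen $Q$. So at least $2r$ are disjoint from every chosen $Q$.

Let $Q'$ be one of these. It contains a non-cheap element of some $D_Q=D(U)$, where $U\cap Q'=E^+\cap Q'$. By the definition of cheapness, $Q'$ is active for $E$. Thus $n_{i-1}\ge2r$.

We conclude that $n_1\ge2^{4h-1}>2^{3h+1}$, contradicting Lemma 14(2). □

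## 6. Conclusion

Table 1 gives the overhead of weakly faithful translations from the semantics of the row to that of the column. Two of the seven semantics can be translated into each other with overhead $2^{o(k)}$ exactly when they lie on the same level.

| | $stb,adm,com$ | $prf$ | $stg$ | $sem$ |
|---|---|---|---|---|
| $grd$ | $O(k)$ | $O(k)$ | $O(k)$ | $O(k)$ |
| $stb,adm,com$ | $O(k)$ | $O(k)$ | $O(k)$ | $O(k)$ |
| $prf$ | $2^{\Theta(k)}$ | id | $O(k)$ | $O(k)$ |
| $stg$ | $2^{\Theta(k)}$ | $2^{\Theta(k)}$ | id | $O(k)$ |
| $sem$ | $2^{\Theta(k)}$ | $2^{\Theta(k)}$ | $2^{\Theta(k)}$ | id |

Table 1: Tree-width overhead of weakly faithful translations.

The entry for $sem\Rightarrow stg$ depends on the collection of remainder sets being finite. If it may be infinite, all surplus extensions can be declared remainder sets, and Lemma 4 gives linear overhead. The difference between the preferred and the semi-stable source thus lies in whether the surplus extensions can be made to stand for extensions of the source.

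Three questions remain. First, we have not determined the constants in the exponents. Second, the frameworks $F_h$ have size doubly exponential in our bound on their tree-width, so it is natural to ask how the overhead for $sem\Rightarrow stg$ depends jointly on size and width. Third, Translation 3 depends on a tree decomposition and on the extensions of its input. We do not know whether linear overhead for $prf\Rightarrow stg$ can be achieved by a translation that is monotone in the sense of Dvořák and Woltran.
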